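# Attractor neural networks on highly connected scale-free graphs: infinite degree variance does not guarantee retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the equilibrium Hopfield model with Hebbian bonds on random graphs with an arbitrary degree profile of finite mean. The network stores $\alpha c$ patterns, and the mean connectivity $c$ tends to infinity after the system size. In this limit we find the free energy, prove that at most one pattern condenses, and obtain an exact criterion for retrieval. For power law degrees with exponent $2<\gamma\le13/5$ there is retrieval at every load $\alpha$ and temperature $T>0$. For $11/4<\gamma\le3$ the storage capacity is finite and of order $1+T$, although the degree variance is infinite. A heavily loaded network of this kind retrieves when hot and fails when cold. The capacity bounds use a convexity theorem for the Parisi equation, quoted from recent preprints.

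## 1. Introduction

A recurrent network with Hebbian synapses can recall stored patterns, provided that neither the noise nor the number of patterns is too large [1]. For the fully connected network, these limits were first computed by the replica method [2], and the free energy has recently been studied rigorously [3]. The replica method was also applied to symmetric networks with large but subextensive connectivity [4], and then to finite Poissonian connectivity [5].

The number of synapses varies greatly between real neurons, so it is natural to ask what hubs do for memory. Pérez Castillo, Wemmenhove, Hatchett, Coolen, Skantzos and Nikoletopoulos [6] gave the replica symmetric (RS) theory for arbitrary degree distributions. They found that the paramagnet is always unstable when the degree variance is infinite. From this they predicted retrieval at all temperatures for $p(k)\sim k^{-\gamma}$ with $\gamma\le3$. They assumed a single condensed pattern when computing overlaps, and left replica symmetry breaking (RSB) aside. The same threshold was predicted for biased spin glasses in [7]. Later work includes an RS study of storage capacity [8] and a theory of heterogeneous networks at high connectivity [9]. Löwe and Vermet [10] proved capacity bounds for error-free recall when the degrees grow with the system size.

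The aim of this paper is to decide when hubs remove the limit on storage, with RSB fully taken into account. We do so in the limit of large mean connectivity $c$, taken after the thermodynamic limit at fixed load $\alpha=p/c$. Theorem 1 solves the model in this limit. It shows that retrieval is governed by the susceptibility of the hubs in the spin glass state, where they are partly frozen. Theorem 2 estimates this susceptibility and gives the following storage capacities $\alpha_c(T)$.

| Degree exponent | Capacity as $c\to\infty$ |
|---|---|
| $2<\gamma\le13/5$ | infinite at every $T>0$ |
| $11/4<\gamma\le3$ | $\max(1,T)\le\alpha_c(T)\le K(1+T)$ |

Thus in this limit the threshold is not $\gamma=3$. Nor is it $\gamma=5/2$, the value given by an RS treatment of the spin glass state (Section 5). The range $13/5<\gamma\le11/4$ is left undecided.

The reduction to a Gaussian model follows the interpolation of [11, 12]. We then use Panchenko's multi-species Parisi formula [13], and treat the signal as Chen [14] treats a ferromagnetic term. For equal degrees our criterion reduces to Toulouse's vertical boundary [15], proved for the Sherrington–Kirkpatrick (SK) model by Pei [16] using work of Lopatto [17]. One input, Lemma 3 below, comes from the unrefereed preprints [18, 19]. Theorem 1 and Theorem 2(a) do not depend on it.

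## 2. Model definitions

The degree profile is a random variable $W>0$ with $\mathbb EW=1$. It is a *power law with exponent* $\gamma>2$ if $\mathbb P(W>u)$ lies between two positive multiples of $u^{1-\gamma}$ for $u\ge1$. Let $w_1,w_2,\dots$ be independent copies of $W$. Given these weights, the adjacency matrix $(c_{ij})$ on $N$ sites is drawn from either of two ensembles.

- *Prescribed degrees*, as in [6]: a uniform simple graph with degrees $k_i=\lceil cw_i\rceil$, where $k_N$ is increased by one if the sum is odd.
- *Expected degrees*: independent edges with probabilities $\min(1,cw_iw_j/N)$.

The network stores $p=\lfloor\alpha c\rfloor$ patterns. The vectors $\xi_i\in\{-1,1\}^p$ are independent, uniform and independent of the weights and the graph. For $\sigma\in\{-1,1\}^N$ and $\beta=1/T$, put

$$
\mathcal H(\sigma)=-\frac1c\sum_{i<j}c_{ij}(\xi_i\cdot\xi_j)\sigma_i\sigma_j,\qquad Z(\Omega)=\sum_{\sigma\in\Omega}e^{-\beta\mathcal H(\sigma)} .
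$$

We write $Z$ for the full partition function and $\langle\cdot\rangle$ for the Gibbs average. The vector of recall overlaps and its weighted version are

$$
\mathbf m(\sigma)=\frac1N\sum_i\xi_i\sigma_i,\qquad \tilde{\mathbf m}(\sigma)=\frac1N\sum_iw_i\xi_i\sigma_i .
$$

The Euclidean norm is $|\cdot|$, and $\mathbf e_1,\dots,\mathbf e_p$ are the coordinate vectors. The strength of the interference between patterns is measured by

$$
\tau=\alpha/T^2 .
$$

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on $N$, and they depend on $c$ only when this is indicated.

## 3. Calculation of the free energy and order parameters

### 3.1. The effective single-neuron problem

Let $\mathcal X$ be the set of distribution functions of probability measures on $[0,\tau]$. It is convex and compact in $L^1$. For $x\in\mathcal X$ and $w>0$, let $\Phi=\Phi^x_w$ solve the Parisi equation

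$$
\partial_t\Phi+\frac w2\Big(\partial_y^2\Phi+x(t)(\partial_y\Phi)^2\Big)=0,\qquad\Phi(\tau,y)=\log2\cosh y. \tag{1}
$$

Write $M,C,D$ for its first three derivatives in $y$. We use the following standard facts [20–22]. The function $\Phi$ is even in $y$. Its $y$-derivatives of positive order are bounded and continuous, and Itô's formula applies to them. One has $0<C\le1-M^2$. The map $x\mapsto\Phi^x_w(0,y)$ is strictly convex.

Since $0\le C+xM^2\le1$, comparison in (1) gives

$$
|\Phi^x_w-\Phi^{x'}_{w'}|\le\tfrac w2\|x-x'\|_1+\tfrac\tau2|w-w'| . \tag{2}
$$

Let $dX_t=wx(t)M(t,X_t)\,dt+\sqrt w\,dB_t$, and put $\mathcal L=w^{-1}\partial_t+\frac12\partial_y^2+xM\partial_y$. Differentiating (1) gives

$$
\mathcal LM=0,\qquad\mathcal LC=-xC^2,\qquad\mathcal LD=-3xCD. \tag{3}
$$

Since $D(t,0)=0$, the Feynman–Kac formula shows that, for $X_0=y>0$,

$$
-D(0,y)\ge\mathbb E\big[-\tanh''(X_\tau);\ X>0\text{ on }[0,\tau]\big]>0. \tag{4}
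$$

Hence $M(0,y)/y$ is strictly decreasing, and $u\mapsto\Phi(0,\sqrt u)$ is strictly concave.

Define, for $r\ge0$,

$$
\mathcal P(x,r)=\mathbb E\,\Phi^x_W(0,\beta Wr)-\frac1{2\tau}\int_0^\tau t\,x(t)\,dt-\frac{\beta r^2}2 .
$$

This functional is continuous, strictly convex in $x$ and strictly concave in $r^2$. It decreases for $r\ge1$. By the minimax theorem it has a unique saddle point $(x_*,r_*)$, which is a minimum in $x$ and a maximum in $r$. Set

$$
F=\mathcal P(x_*,r_*),\qquad m_*=\mathbb E\,\partial_y\Phi_W^{x_*}(0,\beta Wr_*).
$$

Finally, let $x_0$ be the minimizer of $\mathcal P(\cdot,0)$, and put

$$
\chi_w=\partial_y^2\Phi_w^{x_0}(0,0),\qquad\mathcal S=\mathbb E[W^2\chi_W]\in(0,\infty].
$$

Here $\chi_w$ is the susceptibility of a neuron of degree $cw$ when no pattern is condensed.

**Theorem 1.** *Fix $W$, either ensemble, and $\alpha,T,\varepsilon>0$. For every sufficiently large fixed $c$, the following hold as $N\to\infty$.*

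*(i) $\mathbb P\big(|N^{-1}\log Z-F|>\varepsilon\big)\to0$.*

*(ii) The expected Gibbs probability that $\mathbf m(\sigma)$ lies within distance $\varepsilon$ of one of the points $\pm m_*\mathbf e_\mu$ tends to one.*

*Moreover,*

$$
m_*>0\quad\Longleftrightarrow\quad\mathcal S>T. \tag{5}
$$

### 3.2. The disorder average

Let $Y$ be a centred Gaussian field with covariance $\frac{\tau N}2\big(N^{-1}\sum_iw_i\sigma_i\sigma_i'\big)^2$, and put

$$
Z^G(\Omega)=\sum_{\sigma\in\Omega}\exp\Big(Y(\sigma)+\tfrac12\beta N|\tilde{\mathbf m}(\sigma)|^2\Big).
$$

**Lemma 1.** *There are numbers $\varepsilon_c\to0$ as $c\to\infty$ with the following property. For fixed $c$ and any nonempty sets $\Omega=\Omega_N$ depending on the weights and patterns,*

$$
\mathbb P\big(|\log Z(\Omega)-\mathbb E_Y\log Z^G(\Omega)|>\varepsilon_cN\big)\to0 .
$$

*Proof.* We condition on the weights. Almost surely they obey the law of large numbers and satisfy $\sum_iw_i^2=o(N^2)$. Loops and diagonal terms are therefore negligible, and we omit them.

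*Step 1: a Poisson multigraph.* Condition also on the patterns. Give each ordered pair $(i,j)$ an independent Poisson number of edges, with mean $cw_iw_j/2N$. One edge changes $\log Z(\Omega)$ by at most $\beta\alpha$, so its variance is $O(N)$ at fixed $c$.

To interpolate, multiply the Poisson means by $s\in[0,1]$, and add $\sqrt{1-s}\,Y+\frac12(1-s)\beta N|\tilde{\mathbf m}|^2$ to the exponent. Write $a_{ij}=\xi_i\cdot\xi_j$. The $s$-derivative of $N^{-1}\mathbb E\log Z_s(\Omega)$ is

$$
\frac1{2N^2}\sum_{i,j}w_iw_j\,\mathbb E\Big[c\log\big\langle e^{\beta a_{ij}\sigma_i\sigma_j/c}\big\rangle-\beta a_{ij}\langle\sigma_i\sigma_j\rangle-\frac\tau2\big(1-\langle\sigma_i\sigma_j\rangle^2\big)\Big].
$$

By Taylor's formula, the square bracket equals

$$
\tfrac12\big(\beta^2a_{ij}^2/c-\tau\big)\big(1-\langle\sigma_i\sigma_j\rangle^2\big)+O(|a_{ij}|^3/c^2).
$$

Since $\mathbb E|a_{12}|^3\le Kp^{3/2}$, the remainder contributes $O(c^{-1/2})$. Now insert $a_{ij}^2=p+2\sum_{\mu<\nu}\xi_i^\mu\xi_i^\nu\xi_j^\mu\xi_j^\nu$. Up to $O(1/c)$, the main term contributes

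$$
\frac{\beta^2}{2c}\sum_{\mu<\nu}\bigg[\Big(\frac1N\sum_iw_i\xi_i^\mu\xi_i^\nu\Big)^2-\mathbb E\Big\langle\Big(\frac1N\sum_iw_i\xi_i^\mu\xi_i^\nu\sigma_i\sigma_i'\Big)^2\Big\rangle\bigg],
$$

where $\sigma,\sigma'$ are independent replicas. The vectors $(\xi_i^\mu\xi_i^\nu)_i$ are asymptotically orthonormal for the inner product $N^{-1}\sum_iw_iu_iv_i$. By Bessel's inequality this contribution is also $O(1/c)$. This proves the lemma for the Poisson multigraph.

*Step 2: expected degrees.* Put $\lambda_{ij}=cw_iw_j/N$. This ensemble can be coupled to the Poisson multigraph so that the expected number of differing edges is at most $K\sum_{i<j}\min(\lambda_{ij},\lambda_{ij}^2)$. That sum is $o(N)$, because $\mathbb EW<\infty$.

*Step 3: prescribed degrees.* Given its degrees $k_i'$, the Poisson multigraph is a uniform pairing of half-edges. We couple it to a uniform pairing with degrees $k_i$. First place $\max(k_i,k_i')$ half-edges at each site, add one at site $N$ if the total is odd, and pair them uniformly. To obtain either graph, delete its surplus half-edges, and pair the half-edges left unmatched uniformly afresh. Let $d_i$ be the degree of $i$ in the difference of the two graphs.

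For large $N$ we have $\mathbb E(k_i-k_i')^2\le Kc(1+w_i)^2$. The total surplus has variance $O(N)$ at fixed $c$. It is therefore at most $K\sqrt c\,N$ outside an event of probability $o(1)$. That event contributes $o(N)$ below, and we discard it. A given half-edge then has a surplus partner with probability at most $Kc^{-1/2}$, and two given non-surplus half-edges both do with probability at most $K/c$. Hence

$$
\mathbb E\,d_i^2\le Kc(1+w_i)^2 . \tag{6}
$$

Let $\Delta$ be the maximum over $\sigma$ of the absolute difference of the two Hamiltonians. We bound its mean, now averaging over the patterns as well. Fix $L$. Since $\mathbb E|a_{ij}|\le\sqrt p$, the edges touching a weight larger than $L$ contribute at most $KN\,\mathbb E[1+W;W>L]+o(N)$. Multiple edges between the other sites contribute $o(N)$.

What remains is a signed simple graph, independent of the patterns. By averaging over bipartitions we may take it to be bipartite, at the cost of a factor two. For $i$ on the first side, let $\Xi_i$ be the matrix whose columns are the vectors $\xi_j$ of its neighbours. Given $\sigma$ and the patterns on the second side, $\sum\pm a_{ij}\sigma_i\sigma_j$ is a Rademacher sum with variance at most $\sum_id_i\|\Xi_i\|_{\rm op}^2$.

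We use the standard bound $\mathbb E\|\Xi_i\|^2_{\rm op}\le K(p+d_i)$, the subgaussian maximal inequality over the $2^N$ configurations, and (6). The contribution of these edges is then at most

$$
\frac Kc\Big(N\sum_{i:\,w_i\le L}\mathbb E\,d_i(p+d_i)\Big)^{1/2}\le K_LNc^{-1/4}.
$$

Since $L$ is arbitrary, $\limsup_N\mathbb E\Delta/N\to0$ as $c\to\infty$.

Changing $\xi_i$ changes $\mathbb E[\Delta\mid\xi]$ by at most $K_c(1+w_i)$, so this conditional mean has variance $o(N^2)$. With high probability over the patterns, the conditional means of $\log Z(\Omega)$ in the two graphs thus differ by at most $\varepsilon_cN$.

Finally, Azuma's inequality shows that in the uniform pairing a deviation of order $N$ from the conditional mean has exponentially small probability. The pairing is simple with probability $e^{-o(N)}$, because the empirical degree distribution converges together with its finite mean [23]. We may therefore condition on simplicity. ∎

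### 3.3. Proof of Theorem 1

Consider fields $h(w,\xi)=w\,\xi\cdot\mathbf h+\xi\cdot\boldsymbol\lambda$. The multi-species Parisi formula gives, almost surely,

$$
\lim_{N}\frac1N\mathbb E_Y\log\sum_\sigma e^{Y(\sigma)+\sum_ih(w_i,\xi_i)\sigma_i}=\min_{x\in\mathcal X}\Big[\mathbb E\,\Phi^x_W\big(0,h(W,\xi)\big)-\frac1{2\tau}\int_0^\tau t\,x\,dt\Big]. \tag{7}
$$

For finitely valued $W$, this is Theorem 1 of [13], with the species-dependent fields allowed there. The species are the pairs $(w,\xi)$, and the variance matrix $\tau ww'/2$ is nonnegative definite. It has rank one, so the functional of [13] depends on the species overlaps only through their $w$-weighted mean, which is our $t/\tau$. For general $W$, approximate it in $L^1$ by finitely valued conditional expectations. The left side of (7) is continuous under this approximation by Gaussian interpolation, and the right side by (2).

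*Lower bound.* We have $\frac12|\tilde{\mathbf m}|^2\ge r_*\tilde m^1-\frac12r_*^2$. Hence (7) gives

$$
\liminf_N N^{-1}\mathbb E_Y\log Z^G\ge\min_x\mathcal P(x,r_*)=F .
$$

*Upper bound.* By Bessel's inequality, $|\mathbf m|$ and $|\tilde{\mathbf m}|$ are at most $1+o(1)$. Cover the range of $(\tilde{\mathbf m},\mathbf m)$ by finitely many cells of diameter $\delta$. Let $\Omega$ be the set of configurations in a cell with centre $(\mathbf r,\mathbf n)$, where $|\mathbf r|,|\mathbf n|\le2$. Put

$$
\mathbf n(\mathbf r)=\mathbb E\big[\xi\,\partial_y\Phi^{x_*}_W(0,\beta W\xi\cdot\mathbf r)\big],\qquad\boldsymbol\lambda=\mathbf n-\mathbf n(\mathbf r).
$$

On $\Omega$ we have

$$
\tfrac12\beta|\tilde{\mathbf m}|^2=\beta\,\mathbf r\cdot\tilde{\mathbf m}-\tfrac12\beta|\mathbf r|^2+\boldsymbol\lambda\cdot(\mathbf m-\mathbf n)+O(\delta).
$$

Extend the sum to all $\sigma$ and use (7) with the trial function $x_*$. Expand in $\boldsymbol\lambda$ using $C\le1$, and note that $\mathbb E(\xi\cdot\mathbf r)^2=|\mathbf r|^2$. This gives

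$$
\limsup_N\frac1N\mathbb E_Y\log Z^G(\Omega)\le\mathbb E_\xi\,\mathcal P(x_*,|\xi\cdot\mathbf r|)-\tfrac12|\mathbf n-\mathbf n(\mathbf r)|^2+O(\delta). \tag{8}
$$

The right side is at most $F+O(\delta)$. Together with Lemma 1, this proves (i).

*Condensation.* Suppose that the first two terms on the right of (8) have a sum close to $F$. We show that $\mathbf n$ is then close to some $\pm m_*\mathbf e_\mu$, uniformly in $p$. The argument is a simple case of the stability phenomenon in [24].

The function $F-\mathcal P(x_*,r)$ is continuous, vanishes only at $r_*$, and grows quadratically. Hence $\mathbb E(|\xi\cdot\mathbf r|-r_*)^2\le\eta^2$ for a small $\eta$. It follows that $\big||\mathbf r|-r_*\big|\le\eta$ and $\mathbb E|(\xi\cdot\mathbf r)^2-r_*^2|\le3\eta$. The sixth moment of $\xi\cdot\mathbf r$ is bounded by Khintchine's inequality, so Cauchy–Schwarz gives

$$
K\eta^{1/2}\ge\operatorname{Var}\big[(\xi\cdot\mathbf r)^2\big]=2\Big(|\mathbf r|^4-\sum_\mu r_\mu^4\Big)\ge2\Big(|\mathbf r|^2-\max_\mu r_\mu^2\Big)^2 .
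$$

Thus $\mathbf r$ is close to some $\pm r_*\mathbf e_\mu$. By Bessel's and Jensen's inequalities,

$$
|\mathbf n(\mathbf r)-\mathbf n(\mathbf r')|^2\le\mathbb E\min\big(4,\beta^2W^2|\mathbf r-\mathbf r'|^2\big).
$$

Since $\mathbf n(\pm r_*\mathbf e_\mu)=\pm m_*\mathbf e_\mu$ and $|\mathbf n-\mathbf n(\mathbf r)|$ is small, the claim follows.

Every cell containing a configuration that violates (ii) therefore has the bound $F-\kappa+O(\delta)$ in (8), with $\kappa$ independent of $p$. Take $\delta$ small and $c$ large, and apply Lemma 1. This proves (ii).

*The criterion.* We have $m_*=0$ exactly when $r_*=0$, that is, when $(x_0,0)$ is the saddle point. By concavity, this holds exactly when the derivative of $\mathcal P(x_0,\sqrt u)$ at $u=0^+$ is nonpositive. By monotone convergence that derivative is $\frac12\beta^2(\mathcal S-T)$. This proves (5). ∎

## 4. Phase diagram

We say that the network *retrieves* if $m_*>0$, and define $\alpha_c(T)=\sup\{\alpha:m_*>0\}$.

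**Theorem 2.** *Let $T>0$. The constants $K$ depend only on the law of $W$.*

*(a) If $\mathbb EW^{8/5}=\infty$, the network retrieves for every $\alpha>0$. This covers power laws with $2<\gamma\le13/5$.*

*(b) If $\mathbb EW^\rho<\infty$ for some $\rho>7/4$, then $\alpha_c(T)\le K(1+T^2)$. For power laws with $11/4<\gamma\le3$, one has $\alpha_c(T)\le K(1+T)$.*

*(c) For every $W$, the network retrieves when $\alpha<1$ and $T<1$. If $\mathbb EW^2=\infty$, it retrieves whenever $\alpha<\max(1,T)$.*

Parts (b) and (c) together give re-entrance. For $11/4<\gamma\le3$ and a large load $\alpha$, there is no retrieval for $T<\alpha/K-1$, and there is retrieval for all $T>\alpha$.

### 4.1. Estimates for a single neuron

Fix $x\in\mathcal X$, and start the diffusion at $X_0=0$. Write $\chi_w=C(0,0)$, and define

$$
g_w(t)=\mathbb E\,M(t,X_t)^2,\qquad A_w(t)=\mathbb E\,C(t,X_t),\qquad V_w(t)=\operatorname{Var}C(t,X_t).
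$$

Itô's formula and (3) give

$$
g_w'=w\,\mathbb E\,C^2,\qquad g_w''=w^2\,\mathbb E[D^2-2xC^3],\qquad A_w'=-xg_w', \tag{9}
$$

with $g_w(0)=0$, $A_w(0)=\chi_w$ and $A_w(\tau)=1-g_w(\tau)$. Put

$$
f(u)=1-\sqrt{(1-2u)_+}\ \le\ 2u .
$$

**Lemma 2.** *For every $x\in\mathcal X$ the following hold.*

*(i) $g_w(t)\le f(w\chi_w^2t)$.*

*(ii) $\chi_w\ge x(t)\,(1-g_w(t))$.*

*(iii) $g_w'(t)/w\ge\chi_w^2+V_w(t)-2x(t)\chi_wg_w(t)$.*

*(iv) $\lim_{t\to0}V_w(t)/t^2>0$.*

*(v) $\chi_w$ is nonincreasing in $w$, and $\sqrt w\,\chi_w$ is nondecreasing.*

*Proof.* (i) We first show that

$$
C(t,0)\,(1-M^2)\le C\le C(t,0). \tag{10}
$$

Related shape inequalities are proved by the maximum principle in [17]. The upper bound holds because $D\le0$ for $y\ge0$, as in (4).

For the lower bound, put $v=C/(1-M^2)=\partial_y\operatorname{artanh}M$. Then $0<v\le1$ and $v(\tau,\cdot)=1$. The Feynman–Kac formulas for $C$ and $D$ in (3) give $|D|\le2e^{2w\tau}C$, so $v_y$ is bounded. Differentiate the identity $\mathcal L\operatorname{artanh}M=Mv^2$ in $y$. With $\tilde{\mathcal L}=\mathcal L-2Mv\,\partial_y$, the result is

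$$
\tilde{\mathcal L}v=Cv(v-x)=(1-M^2)v^2(v-x).
$$

On $[t_0,\tau]$ we have

$$
(\tilde{\mathcal L}-Cv)\big(v-x(t_0)\big)=Cv\big(x(t_0)-x\big)\le0 .
$$

The backward maximum principle gives $v(t_0,\cdot)\ge x(t_0)$ for every $t_0$. Differentiating once more, we find on $y\ge0$

$$
\tilde{\mathcal L}v_y+kv_y=-2MCv^2(v-x)\le0,
$$

where $k=3xC-5Cv-2Mv_y$ is bounded. The function $v_y$ vanishes at $y=0$ and at $t=\tau$. Hence $v_y\ge0$ for $y\ge0$, which proves (10).

Averaging (10) gives $\mathbb EC^2\le C(t,0)A_w$ and $C(t,0)(1-g_w)\le A_w\le\chi_w$. Therefore

$$
(1-g_w)\,g_w'\le w\chi_w^2 .
$$

Integration gives (i).

(ii) By (9), $\chi_w=\int_0^\tau x\,dg_w+1-g_w(\tau)$. Now use that $x$ is nondecreasing and at most one.

(iii) We have $\mathbb EC^2=A_w^2+V_w$ and $A_w^2\ge\chi_w^2-2\chi_w(\chi_w-A_w)$. Also $\chi_w-A_w(t)\le x(t)g_w(t)$ by (9).

(iv) For small $y>0$, the path $y+\sqrt wB$ stays positive and ends in $[1,2]$ with probability at least $\kappa y$. On this event the diffusion in (4) stays positive and ends in $[1,2+w\tau]$. Hence $D_y(0,0)<0$, a fact also proved in [18]. Since $X_t=\sqrt wB_t+O(t)$, Taylor's formula in $y$ gives $V_w(t)/t^2\to\frac12w^2D_y(0,0)^2$.

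(v) Let $M$ and $\hat M$ solve $\partial_tM+\frac12M_{yy}+xMM_y=0$ with coefficients $x\le\hat x$, and suppose that their terminal values satisfy $M\le\hat M$ on $y\ge0$. The difference $\delta=\hat M-M$ obeys

$$
\partial_t\delta+\tfrac12\delta_{yy}+xM\delta_y+x\hat M_y\delta=-(\hat x-x)\hat M\hat M_y\le0\qquad(y\ge0).
$$

So $\delta\ge0$ there, and $\delta_y(0,0)\ge0$.

Extend $x$ by $1$ and $M$ by $\tanh$ beyond $\tau$. Then $M(t/w,y)$ solves this equation with coefficient $x(t/w)$, which is nonincreasing in $w$. The function $M(t,\sqrt w\,y)$ solves it with coefficient $\sqrt w\,x(t)$ and terminal value $\tanh(\sqrt w\,y)$, both of which are nondecreasing in $w$. The two claims follow. ∎

We quote one further result. It is due to Pei [18, Theorem 6(a) and Proposition 9.2], who derives it from [19, Proposition 4.2]. There it is stated for the SK model, whose inverse temperature and overlap are our $\sqrt{w\tau}$ and $t/\tau$.

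**Lemma 3.** *For every $x\in\mathcal X$ and $w>0$, the function $g_w'$ is strictly convex on each open interval on which $x$ is constant and positive.*

### 4.2. Marginal stability

From now on $x=x_0$. Let $I$ be the support of the measure $dx_0$, and put $\Gamma(t)=\mathbb E[Wg_W(t)]$. The next lemma adapts arguments known for the SK model [17, 18, 21].

**Lemma 4.** *(i) We have $0\in I$ and $\tau\notin I$. Moreover $\Gamma(t)=t/\tau$ on $I$, and*

$$
\int_0^t\big(\Gamma(s)-s/\tau\big)\,ds\le0\qquad(0\le t\le\tau). \tag{11}
$$

*(ii) We have $\mathbb E[W^2\chi_W^2]\le1/\tau$, with equality if $0$ is not isolated in $I$. If $\mathbb EW^2=\infty$, then $0$ is not isolated.*

*(iii) The support $I$ is an interval $[0,t_1]$.*

*Proof.* Put $\varphi(t)=\Gamma(t)-t/\tau$ and $U(t)=\int_t^\tau\varphi$.

(i) The derivative of $\Phi_w^x(0,0)$ at $x_0$ in the direction $x-x_0$ is $\frac w2\int(x-x_0)g_w\,dt$. By (2) we may average this over $W$. The derivative of $\mathcal P(\cdot,0)$ is thus $\frac12\int U\,d(x-x_0)$, so $I$ consists of global minimizers of $U$.

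Since $U'(\tau)=1-\Gamma(\tau)>0$, we have $\tau\notin I$. Since also $\varphi(0)=0$, the function $\varphi$ vanishes on $I$.

Suppose that $b=\min I>0$. Then $x_0=0$ on $(0,b)$, and (9) makes $\varphi$ strictly convex there. So $\varphi<0$ on $(0,b)$ and $U(0)<U(b)$, a contradiction. Hence $0\in I$, and $U(0)\le U(t)$ is (11).

(ii) Divide (11) by $t^2$ and apply Fatou's lemma as $t\to0$. This gives the inequality. By Lemma 2(i) and dominated convergence, $\Gamma(t)/t\to\mathbb E[W^2\chi_W^2]$. Taking $t\to0$ within $I$ gives equality.

If $0$ is isolated, it is an atom, and Lemma 2(ii) gives $\chi_w\ge x_0(0)>0$. The inequality then forces $\mathbb EW^2<\infty$.

(iii) Suppose that $a<b$ are in $I$ and that $(a,b)$ does not meet $I$. Then $x_0$ is constant and positive on $(a,b)$. By Lemma 3, $\varphi'$ is strictly convex there. It is finite because it is convex and integrable.

We have $\varphi(a)=\varphi(b)=0$ and $\int_a^b\varphi=0$, so $\varphi$ has an interior zero. By Rolle's theorem $\varphi'$ has two zeros, and by strict convexity it is positive to the left of both. Thus $\varphi>0$ just to the right of $a$. This contradicts the minimality of $U(a)$. ∎

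### 4.3. Unlimited capacity: proof of Theorem 2(a)

We show that $\mathcal S=\infty$. Suppose instead that $\mathcal S<\infty$. Then $\epsilon(t)=\mathbb E[W^2\chi_Wg_W(t)]$ decreases to zero as $t\downarrow0$.

By Lemma 2(iv) and Fatou's lemma, $\mathbb E[W^2V_W(t)]\ge\kappa t^2$ for small $t$. Since $\mathbb EW^2=\infty$, Lemma 2(iii) and Lemma 4(ii) give

$$
\Gamma'(t)-1/\tau\ge\kappa t^2-2x_0(t)\epsilon(t)
$$

for almost every small $t$. Integrate twice, and use (11) and the monotonicity of $x_0\epsilon$. We obtain $\kappa t^4/12\le t^2x_0(t)\epsilon(t)$. Hence

$$
x_0(t)\ge t^2\quad\text{for all small }t. \tag{12}
$$

For large $w$, take $t=w^{-1/5}$. If $g_w(t)\ge\frac12$, Lemma 2(i) gives $2w\chi_w^2t\ge\frac12$. If $g_w(t)<\frac12$, Lemma 2(ii) and (12) give $\chi_w\ge t^2/2$. In both cases

$$
\chi_w\ge\tfrac12w^{-2/5}.
$$

So $\mathcal S<\infty$ implies $\mathbb EW^{8/5}<\infty$, contrary to the hypothesis. Now apply (5). ∎

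### 4.4. Finite capacity: proof of Theorem 2(b)

In this subsection the constants do not depend on $\alpha$ or $T$. The main step improves the stability bound of Lemma 4(ii) to a higher moment.

**Lemma 5.** *If $t_1>0$ and $0<\theta<\frac12$, then*

$$
\mathbb E\big[W^{2+\theta}\chi_W^{2+2\theta}\big]\le\frac{K_\theta}{\tau\,t_1^{\theta}} . \tag{13}
$$

*Proof.* Put $u_w=w\chi_w^2$ and $b(u)=u-f(u)$. By Lemma 2(i), the monotonicity of $f$, and Lemma 4, for all $t>0$,

$$
\mathbb E[W\,b(u_Wt)]\le\frac t\tau-\Gamma\big(\min(t,t_1)\big)=\frac{(t-t_1)_+}\tau . \tag{14}
$$

The function $b$ is negative on $(0,1)$ and positive on $(1,\infty)$. It satisfies $|b(u)|\le\min(u,2u^2)$. Moreover

$$
\int_0^\infty b(u)u^{-5/2}\,du=\Big[-2u^{-1/2}+\tfrac23u^{-3/2}\big(1-(1-2u)_+^{3/2}\big)\Big]_0^\infty=0 . \tag{15}
$$

For $\eta\ge0$, the function $\zeta_\eta(t)=t^{1/2-\theta}\mathbf 1_{t\ge\eta}$ is nondecreasing. By (15), for every $u>0$,

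$$
J_\eta(u):=\int_\eta^\infty b(ut)\,t^{-2-\theta}dt=\int_0^\infty b(ut)\,t^{-5/2}\big(\zeta_\eta(t)-\zeta_\eta(1/u)\big)\,dt\ge0,
$$

because the last integrand is nonnegative. As $\eta\to0$, we have $J_\eta(u)\to J_0(1)u^{1+\theta}$, and $J_0(1)>0$.

Multiply (14) by $t^{-2-\theta}$ and integrate over $t\ge\eta>0$. Fubini's theorem applies because $\mathbb E[Wu_W]<\infty$. We obtain

$$
\mathbb E[WJ_\eta(u_W)]\le\frac{1}{\theta(1+\theta)\,\tau\,t_1^\theta}.
$$

Fatou's lemma as $\eta\to0$ gives (13). ∎

We also need a lower bound on $t_1$. Since $x_0=1$ on $[t_1,\tau]$, we have $M(t_1,\cdot)=\tanh$. The drift of $X$ points away from the origin, so $|X_t|$ stochastically dominates $\sqrt w\,|B_t|$. Using $\tanh^2(az)\ge\min(a^2,1)\tanh^2z$, we find

$$
t_1/\tau=\Gamma(t_1)\ge\kappa\,\mathbb E\big[W\min(Wt_1,1)\big]\ge\kappa_1\min(t_1,1), \tag{16}
$$

where $\kappa_1\in(0,1]$ depends only on the law of $W$.

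We may assume that $7/4<\rho<2$. Choose $\theta\in(0,\frac12)$ such that $\rho=(2+3\theta)/(1+2\theta)$. If $t_1>0$, Hölder's inequality and (13) give, for every $L\ge0$,

$$
\mathbb E[W^2\chi_W;W>L]\le\Big(\frac K{\tau t_1^\theta}\Big)^{\frac1{2+2\theta}}\,\mathbb E[W^\rho;W>L]^{\frac{1+2\theta}{2+2\theta}} . \tag{17}
$$

If $t_1\ge1$, then (16) gives $t_1\ge\kappa_1\tau$. Taking $L=0$ in (17), we obtain

$$
\mathcal S\le K\tau^{-1/2}=KT/\sqrt\alpha . \tag{18}
$$

This case applies whenever $\tau>1/\kappa_1$. Indeed, (16) then excludes $0<t_1<1$. And $t_1=0$ would give $\chi_w\equiv1$, hence $1\le\mathbb EW^2\le1/\tau$ by Lemma 4(ii). Thus $\mathcal S\le T$ as soon as $\alpha>T^2/\kappa_1$ and $\alpha\ge K^2$. This proves the first assertion of (b).

Now let $W$ be a power law with $11/4<\gamma\le3$, and take $7/4<\rho<\gamma-1$. By Lemma 4(ii), $t_1>0$. In view of (18), it remains to treat $t_1<1$. Put $L=1/t_1$. The first inequality in (16) gives

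$$
\mathbb E[W^2;W\le L]+L^2\,\mathbb P(W>L)\le K/\tau .
$$

By the power law,

$$
\mathbb E[W^\rho;W>L]\le KL^\rho\,\mathbb P(W>L)\le KL^{\rho-2}/\tau .
$$

Since $\rho-2=-\theta/(1+2\theta)$, the powers of $L$ in (17) cancel. Using $\chi_w\le1$ for $w\le L$, we obtain $\mathcal S\le K/\tau$. In all cases, therefore,

$$
\mathcal S/T\le K\max\big(\alpha^{-1/2},\,T/\alpha\big).
$$

The second assertion follows from (5). ∎

### 4.5. Guaranteed retrieval: proof of Theorem 2(c)

If $t_1=0$, then $\mathcal S=\mathbb EW^2\ge1$, so the network retrieves for $T<1$. This case cannot occur when $\mathbb EW^2=\infty$.

If $t_1>0$, then $\mathbb E[W^2\chi_W^2]=1/\tau$. Since $\chi_w\le1$, we have $\mathcal S\ge T^2/\alpha$. This gives retrieval for $\alpha<T$.

Next, write $\hat{\mathbb E}[\,\cdot\,]=\mathbb E[W\,\cdot\,]$. By Lemma 2(v) and two applications of Chebyshev's correlation inequality,

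$$
\frac1\tau=\hat{\mathbb E}[W\chi_W\cdot\chi_W]\le\mathcal S\,\hat{\mathbb E}[W\chi_W\cdot W^{-1}]\le\mathcal S^2 .
$$

Hence $\mathcal S\ge T/\sqrt\alpha$, which gives retrieval for $\alpha<1$. ∎

## 5. Comparison with replica symmetric theory

If $t_1>0$, then $x_0<1$ on $[0,t_1)$, so $\chi_w<1$. Lemma 4(ii) then forces $\tau\,\mathbb EW^2>1$. Thus for $\tau\,\mathbb EW^2\le1$ we have $\chi_w\equiv1$, and (5) reads $T<\mathbb EW^2$. The lines $T=\mathbb EW^2$ and $T^2=\alpha\,\mathbb EW^2$ are the large-$c$ limits of the two bifurcation lines of [6].

For $W\equiv1$ we find $\mathcal S=\min(1,\tau^{-1/2})$. The retrieval region of the Poissonian graph is therefore exactly $\{\alpha<1,\ T<1\}$. By Theorem 2(c), every other profile retrieves throughout this region. This supports, at high connectivity, the advantage of heterogeneous graphs reported in [6].

When $\mathbb EW^2=\infty$ there is no paramagnetic phase, and retrieval competes with the spin glass. The prediction $\gamma=3$ amounts to using the paramagnetic value $\chi_w=1$ in (5). Theorem 2(b) shows that this overestimates the effect of the hubs.

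An RS spin glass, with order parameter $q$, corresponds to $x=\mathbf 1_{[\tau q,\tau]}$. With $z$ a standard Gaussian, it gives

$$
\chi_w^{\rm RS}=\mathbb E\operatorname{sech}^2(\sqrt{w\tau q}\,z),\qquad\frac{\mathcal S^{\rm RS}}T\le\sqrt{\frac2{\pi\alpha q}}\;\mathbb EW^{3/2}.
$$

Here $\chi_w^{\rm RS}$ is of order $w^{-1/2}$, and $q\to1$ as $\alpha\to\infty$ at fixed $T$. RS theory therefore predicts a finite capacity exactly for $\gamma>5/2$. By Theorem 2(a), this underestimates the effect of the hubs: for $5/2<\gamma\le13/5$ the RS capacity is finite and the true capacity is infinite. The cause is the weight that RSB places on small overlaps, which keeps the hubs responsive through Lemma 2(ii).

## 6. Conclusions

We have solved the equilibrium Hebbian network on random graphs with an arbitrary degree profile, in the limit of high connectivity. Hubs remove the limit on storage when the moment of order $8/5$ of the profile diverges. They do not remove it when some moment of order above $7/4$ is finite. For power laws with $11/4<\gamma\le3$, which include the Barabási–Albert exponent, the capacity is of order $1+T$, and an overloaded memory is restored by heating.

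Two questions remain open. The first is whether there is a single critical exponent in $[13/5,11/4]$, and what its value is. The second concerns fixed connectivity. Where $m_*>0$, Theorem 1 gives retrieval at every sufficiently large fixed $c$. Where $m_*=0$, it shows that the overlaps vanish as $c\to\infty$, but it does not exclude a small positive overlap at fixed $c$.
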